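\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Convergence Proof for\\ Variance Reduction Based Experience Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient with experience replay is hard to analyze because the current
policy depends on the samples that it reweights. Zheng, Xie, Feng and Choy
derived a finite-time bound for their replay algorithm, PG-VRER, from a study of
the bias and variance of its gradient estimator. We give a short proof that
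needs neither a bias theorem nor a variance decomposition. After a stopping time
with a small tail, every likelihood ratio stays below two. From then on, the
replay gradient is close to an unweighted average at a single earlier policy,
and the mean value theorem yields the bound. The proof treats clipped and
unclipped ratios together and recovers the original inequality with its explicit
constants. It also removes three of the seven terms and the restriction on the
initial step size.
\end{abstract}

\section{Introduction}

Experience replay lets a policy gradient method use each observation in several
updates. Old observations are reweighted by likelihood ratios to correct for the
change of policy. The analysis must then deal with three facts: the observations
come from a Markov chain, the ratios have no uniform bound, and the current
policy is itself a function of the replayed data.

\citet{zheng2026} proposed policy gradient with variance reduction experience
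replay (PG-VRER), which reuses a batch only when its gradient variance is at
most $c$ times that of a fresh batch. Their main result, Theorem~11, bounds the
average squared gradient norm in terms of the step sizes, the buffer size and
the mixing rate. Its proof uses a bias theorem, a correlation decomposition of
the variance, and four appendices of supporting arguments. This paper asks:
\textit{can the same bound be obtained by following the likelihood ratios along
a sample path?}

We make three contributions. First, we show that the ratios control themselves.
Short steps across one buffer length give small ratios, and small ratios make
the next step short. The selection rule is needed only to start this induction.
Second, we compare the entire buffer with one lagged policy and bound the
gradient at that policy directly. Together with some elementary estimates, these
two steps prove the theorem in about two pages, and no uniform bound on the
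ratios is assumed. Third, the resulting inequality is sharper. It has no
correlation term, no bias term, and no term quadratic in the mixing lag.

Section~\ref{sec:related} discusses earlier work.
Sections~\ref{sec:problem} and~\ref{sec:algorithm} give the assumptions and the
algorithm. Section~\ref{sec:path} states the two main lemmas, and
Section~\ref{sec:convergence} states the convergence theorem and compares it
with the original. The proofs of the lemmas and the theorem are in
Appendices~\ref{app:prelim} and~\ref{app:main}.

\section{Related Works}\label{sec:related}

The closest works are \citet{zheng2026} and its companion \citep{zheng2021},
which contain the only proofs of this kind of bound for these estimators that we
know. For each replayed batch, both compare the actual trajectory with a
frozen-policy chain and with a stationary sequence. Conditioning on a lagged
iterate goes back to \citet{bhandari2018}, and the frozen-policy comparison to
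\citet{zou2019} and \citet{wu2020}. We use that comparison once, together with
the standard contraction property of a chain with restarts.

The bias caused by reusing search data was studied by \citet{eckman2018} and
\citet{liu2020}. \citet{lin2024} prove asymptotic convergence of natural policy
gradient with reuse under independent sampling, and they point out that
diminishing steps drive the ratios to one. Our proof makes that observation
quantitative. \citet{montenegro2026} control the same dependence by a covering
argument, for a different estimator whose weights are bounded by design.

\citet{zhangj2021} and \citet{barakat2023} bound importance weights by keeping
the parameter steps short, which they enforce by truncating or normalizing the
update. \citet{mitra2024} and \citet{adibi2024} use induction in place of a
projection to obtain stability in Markovian stochastic approximation.
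Lemma~\ref{lem:settle} combines these two ideas. What it adds is a way to start
the induction, at a random time, from a variance bound alone.

\section{Problem Description}\label{sec:problem}

\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm and
$\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$, so that $\Tr\Var[X]=\|X-\E X\|_{L^2}^2$. For
probability measures, $\|\mu-\nu\|_{TV}=\sup_F|\mu(F)-\nu(F)|$. Thus
$\|\int f\,d\mu-\int f\,d\nu\|\le 2\sup\|f\|\cdot\|\mu-\nu\|_{TV}$.

\subsection{Markov Decision Process}

The decision process has transition kernel $P$, reward $\mathcal R(s,a)$,
discount factor $\gamma\in(0,1)$ and initial state $s_1$. A policy is a positive
density $\pi_\theta(a|s)$ with parameter $\theta\in\mathbb R^d$. Let $V^\theta$
and $Q^\theta$ be its discounted value functions, and let $d^\theta$ be its
normalized discounted occupancy measure on pairs $x=(s,a)$. The objective is
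$J(\theta)=(1-\gamma)V^\theta(s_1)$. The measure $d^\theta$ is stationary when
actions follow $\pi_\theta$ and states follow the restart kernel
\[
 \widetilde P(\cdot|s,a)=\gamma P(\cdot|s,a)+(1-\gamma)\delta_{s_1}.
\]

\subsection{Policy Gradient}

Put $g(x|\theta)=(Q^\theta(s,a)-V^\theta(s))\nabla\log\pi_\theta(a|s)$. The
policy gradient theorem \citep{sutton1999} states that
\begin{equation}\label{eq:pg}
 \nabla J(\theta)
 =\E_{x\sim d^\theta}\big[Q^\theta(s,a)\nabla\log\pi_\theta(a|s)\big]
 =\E_{x\sim d^\theta}\big[g(x|\theta)\big].
\end{equation}

\subsection{Regularity Conditions}

The assumptions are those of \citet{zheng2026}.

\begin{enumerate}
\item[\textbf{A.1}] There are positive constants $U_r,U_\Theta,L_\Theta,U_\pi$
such that, for all $s,a,\theta,\theta'$,
\begin{gather*}
 |\mathcal R(s,a)|\le U_r,\qquad
 \|\nabla\log\pi_\theta(a|s)\|\le U_\Theta,\\
 \|\nabla\log\pi_\theta(a|s)-\nabla\log\pi_{\theta'}(a|s)\|
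   \le L_\Theta\|\theta-\theta'\|,\\
 \|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_{TV}\le U_\pi\|\theta-\theta'\|.
\end{gather*}
\item[\textbf{A.2}] There are $\kappa_0>0$ and $\kappa\in(0,1)$ with the
following property. Run $\widetilde P$ under any fixed policy $\pi_\theta$ from
any first state. Then the law of the $p$-th state is within total variation
distance $\varphi(p)=\kappa_0\kappa^p$ of the state marginal of $d^\theta$.
\end{enumerate}

Let $L>0$ be any Lipschitz constant of $\nabla J$. One exists under A.1
\citep[Lemma~3.2]{zhangk2020}; we cite this only to give $L$ a meaning. Define
\[
 U_J=\frac{U_r}{1-\gamma},\qquad M=2U_JU_\Theta,\qquad
 L_0=2U_JL_\Theta+\frac{2MU_\pi}{1-\gamma},\qquad
 \Gamma=\sup_\theta\|\nabla J(\theta)\|.
\]
The following standard estimates are proved in Appendix~\ref{app:prelim}.

\begin{lemma}[Elementary Bounds]\label{lem:basic}
Under A.1, the map $\theta\mapsto g(x|\theta)$ is bounded by $M$ and is
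$L_0$-Lipschitz for every $x$. Moreover,
\[
 \Gamma\le M/2,\qquad U_\Theta\Gamma\le MU_\pi,\qquad U_\Theta\Gamma^2\le LM.
\]
\end{lemma}

The last two inequalities serve only to match the constants of the original
theorem.

\section{Likelihood Ratio Based Experience Replay}\label{sec:algorithm}

\subsection{LR and CLR Policy Gradient Estimators}

The data form one trajectory of the restart kernel. Iteration $i$ extends it by
a batch of $n$ pairs $x^{(i,j)}=(s^{(i,j)},a^{(i,j)})$, $1\le j\le n$, with
actions drawn from $\pi_{\theta_i}$. At iteration $k\ge i$, this batch gives the
estimator
\[
 G_{i,k}=\frac1n\sum_{j=1}^n w^{(i,j)}_k\,g(x^{(i,j)}|\theta_k).
\]
For the likelihood ratio (LR) estimator, the weight is
$w_k^{(i,j)}=\pi_{\theta_k}(a^{(i,j)}|s^{(i,j)})/\pi_{\theta_i}(a^{(i,j)}|s^{(i,j)})$.
For the clipped (CLR) estimator, it is the minimum of this ratio and a threshold
$U_f\ge1$. By A.1, $\log\pi_\theta(a|s)$ is $U_\Theta$-Lipschitz in $\theta$.
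Clipping can only move a weight toward one, so in both cases
\begin{equation}\label{eq:weight}
 \big|\log w_k^{(i,j)}\big|\le U_\Theta\|\theta_k-\theta_i\|.
\end{equation}

\subsection{Selection Rule and Policy Update}

Fix $c>1$, nondecreasing buffer sizes $B_k\ge1$, and nonincreasing step sizes
$\eta_k>0$. The reuse set $\mathcal U_k$ consists of the iterations $i$ with
$k-B_k<i\le k$ that satisfy
\begin{equation}\label{eq:rule}
 \Tr\Var[G_{i,k}]\le c\,\Tr\Var[G_{k,k}].
\end{equation}
This is Selection Rule~1 of \citet{zheng2026}, and it always admits $i=k$.
PG-VRER makes the update
\begin{equation}\label{eq:update}
 \theta_{k+1}=\theta_k+\eta_kG_k,\qquad
 G_k=\frac1{|\mathcal U_k|}\sum_{i\in\mathcal U_k}G_{i,k}.
\end{equation}
By \eqref{eq:weight} and induction on $k$, each $G_{i,k}$ is bounded by a
constant depending on $k$, so all moments below are finite. Since
$\|G_{k,k}\|\le M$, the rule and the triangle inequality in $L^2$ give
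\begin{equation}\label{eq:var}
 \|G_k-\E G_k\|_{L^2}\le\sqrt c\,M.
\end{equation}

\begin{remark}[Scope]
This is the recursion analyzed in the original proof
\citep[Appendices~C.1 and~D.4]{zheng2026}. The variances in \eqref{eq:rule} are
taken under the law of the whole run, so the sets $\mathcal U_k$ are nonrandom.
A comment in Section~6.1 of that paper calls the variances conditional. We
follow its theorem and proof, which keep $\mathcal U_k$ outside the expectations
and apply the rule to total variances. The practical implementation uses
estimated selection criteria and advantages, downsampling, and several inner
updates. Neither that proof nor ours covers these modifications.
\end{remark}

\section{Pathwise Analysis of Experience Replay}\label{sec:path}

From now on, assume A.1 and A.2, fix a horizon $K$, and write $B=B_K$. Let
$\mathcal H_m$ be the $\sigma$-field generated by $\theta_1$, the first $m-1$
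batches, and the first state of batch $m$. Every statement applies to both LR
and CLR.

\subsection{Likelihood Ratios Settle After a Stopping Time}

The first lemma says that the weights become small and then remain small. Its
proof is in Appendix~\ref{app:settle}.

\begin{lemma}[Settling Time]\label{lem:settle}
There is an $(\mathcal H_m)$-stopping time $\tau$, possibly infinite, such that:
\begin{enumerate}
\item[(i)] for $\tau\le k\le K$, every weight in $G_k$ is at most $2$, and hence
$\|G_k\|\le2M$;
\item[(ii)] for $2B<m\le K$, we have $\P(\tau>m)\le9\delta_m$, where
$\delta_m=\sqrt c\,U_\Theta MB\,\eta_{m-2B}$.
\end{enumerate}
\end{lemma}

\begin{remark}[Replayed Ratios Need Not Have Mean One]
The proofs of Lemmas~26 and~30 in \citet{zheng2026} bound the mean of a replayed
ratio by one. This can fail, because $\theta_k$ depends on the replayed action.
Take one state, actions $a\in\{0,1\}$ with reward $a$, batch size $n=1$, and
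$\pi_\theta(1)=\sigma(\theta)=1/(1+e^{-\theta})$. If $p=\sigma(\theta_1)<1/2$,
the LR weight satisfies
\[
 \E w_2^{(1,1)}
 =1+\sigma\big(\theta_1+\eta_1(1-p)^2\big)-\sigma\big(\theta_1+\eta_1p^2\big)>1.
\]
We use the mean-one identity only for a parameter that is determined before the
batch is drawn.
\end{remark}

\subsection{One Lagged Policy Serves the Whole Buffer}

After time $\tau$, all policies in a window of $B+t$ iterations are close to the
first one. The last update of the window therefore increases $J$ at a rate
governed by the gradient at that first policy. Appendix~\ref{app:ascent} proves
the following precise form.

\begin{lemma}[Lagged Ascent]\label{lem:ascent}
Let $t\ge0$ and $m\ge1$ be integers, put $h=B+t$, and suppose that
$k=m+h-1\le K$. On the event $\{\tau\le m\}$,
\[
 \|\nabla J(\theta_m)\|^2\le
 \frac{\E[J(\theta_{k+1})-J(\theta_k)\mid\mathcal H_m]}{\eta_k}
 +M^2\varphi(nt)+2M^2(L+L_0+2MU_\pi)\,h\eta_m.
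\]
\end{lemma}

\section{Finite-Time Convergence Analysis}\label{sec:convergence}

We sum Lemma~\ref{lem:ascent} after time $\tau$, and use Lemma~\ref{lem:settle}
to pay for the earlier iterations. The details are in
Appendix~\ref{app:theorem}.

\begin{theorem}[Convergence of PG-VRER]\label{thm:main}
Assume A.1 and A.2, and run \eqref{eq:rule}--\eqref{eq:update} with the LR or CLR
estimator and any positive nonincreasing step sizes. For all integers $K\ge1$
and $t\ge0$,
\[
 \frac1K\sum_{k=1}^K\E\|\nabla J(\theta_k)\|^2\le
 \frac{2U_r}{K\eta_K}+M^2\varphi(nt)
 +C\,\frac{B_K+t}{K}\sum_{k=1}^K\eta_k+M^2\frac{B_K+t}{K},
\]
where $C=M^2\big[(2+9\sqrt c)L+2L_0+4MU_\pi\big]$.
\end{theorem}

The original theorem is expressed through the constants $C_2=2nM^3U_\pi U_f$ and
\[
 C_1=LM^2\sqrt{2c+1}\,\big(\sqrt{2c+1}+2\big)+M^2(U_fL_g+MU_\pi).
\]
Expanding the definitions in Appendix~C.3 of \citet{zheng2026} gives
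$L_g=2U_JL_\Theta+2MC_d+MU_\pi/2$. Their constant $C_d$ is evaluated there at
$\kappa_0=1$ and $\kappa=\gamma$, so that $C_d=U_\pi+U_\pi/(1-\gamma)$. Hence
$L_g=L_0+\frac52MU_\pi$. Their bound also contains
$C_3=\sup_k\|\E G_k-\E\nabla J(\theta_k)\|^2$ and averages $\bar\rho_k$ of
absolute correlation coefficients. We need only that these are nonnegative.

\begin{corollary}[{\citealp[Theorem~11]{zheng2026}}]\label{cor:original}
In the setting of Theorem~\ref{thm:main}, let $\eta_k=\eta_1k^{-r}$ with
$r\in(0,1)$. Then
\begin{align*}
 \frac1K\sum_{k=1}^K\E\|\nabla J(\theta_k)\|^2
 &\le\frac{8U_J/\eta_1}{K^{1-r}}+\frac{4cLM^2}{K}\sum_{k=1}^K\eta_k\bar\rho_k
   +4M^2\varphi(nt)+\frac{2^{r+1}C_3}{(1-r)K^r}\\
 &\quad+\frac{2^{r+1}C_2\eta_1(t+1)t}{(1-r)K^r}
   +\frac{2^{r+1}C_1\eta_1}{1-r}\,\frac{B_K+t}{K^r}+M^2\frac{B_K+t}{K}.
\end{align*}
The inequality remains true without its second, fourth and fifth terms. The
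original hypotheses $\eta_1\le1/(4L)$ and $K\ge2t+2B_K$ are not needed.
\end{corollary}

\begin{proof}
Since $c>1$, we have $9\sqrt c\le(4+4\sqrt2)\sqrt c\le4c+4\sqrt{2c+1}$. Also
$L_0+2MU_\pi\le L_g\le U_fL_g$. Therefore $C\le2C_1$. Now apply
Theorem~\ref{thm:main} with $U_r\le U_J$, $K\eta_K=\eta_1K^{1-r}$ and
$\sum_{k\le K}\eta_k\le\eta_1K^{1-r}/(1-r)$.
\end{proof}

The choice $t=\lceil r\log K/(n\log(1/\kappa))\rceil$ makes
$\varphi(nt)\le\kappa_0K^{-r}$. Theorem~\ref{thm:main} then gives the rate
\[
 \mathcal O\!\left(\frac1{K^{1-r}}+\frac{B_K+\log K}{K^r}\right),
\]
whereas Corollary~13 of \citet{zheng2026} has $\log^2K$ in place of $\log K$.

\section{Conclusion}

The convergence of PG-VRER follows from two facts: its likelihood ratios
eventually stay below two, and its buffer is then close to a sample from one
lagged policy. The selection rule enters only through the variance bound
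\eqref{eq:var}. Like the original bound, ours grows with the buffer size, so it
limits the cost of replay without showing that replay accelerates learning.
Reuse sets estimated from the observed data would require a further argument.

\appendix

\section{Proof of the Preliminary Lemma}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Both value functions are bounded by $U_J$. This gives $\|g\|\le M$ and, by the
first form of \eqref{eq:pg}, $\Gamma\le M/2$.

Let $\Delta=\|\theta-\theta'\|$, $v=\sup|V^\theta-V^{\theta'}|$ and
$q=\sup|Q^\theta-Q^{\theta'}|$. The Bellman equations give $q\le\gamma v$ and
$v\le q+2U_JU_\pi\Delta$. Hence $q\le v\le2U_JU_\pi\Delta/(1-\gamma)$, and
\[
 \|g(x|\theta)-g(x|\theta')\|\le2vU_\Theta+2U_JL_\Theta\Delta\le L_0\Delta.
\]
Also $|J(\theta)-J(\theta')|\le(1-\gamma)v\le2U_JU_\pi\Delta$, so
$U_\Theta\Gamma\le MU_\pi$.

The last bound is Landau's inequality. With $u=\nabla J(\theta)/L$, Taylor's
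formula gives
\[
 2U_J\ge J(\theta+u)-J(\theta-u)\ge2\langle\nabla J(\theta),u\rangle-L\|u\|^2
 =\|\nabla J(\theta)\|^2/L.
\]
Multiplying by $LU_\Theta$ yields $U_\Theta\Gamma^2\le LM$.
\end{proof}

\section{Proofs of the Main Results}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:settle}}\label{app:settle}

For $B<k\le K$, put
\[
 S_k=U_\Theta\sum_{\ell=k-B}^{k-1}\eta_\ell\|G_\ell\|.
\]
This variable is $\mathcal H_k$-measurable. By \eqref{eq:weight}, every weight
in $G_k$ is at most $e^{S_k}$. Let $\tau$ be the first $m\in(2B,K]$ for which
$\delta_m\le1/9$ and $S_m\le1/4$, with $\tau=\infty$ if there is none.

\medskip\noindent\textbf{(i)} We use induction on $k\ge\tau$. Suppose that
$\|G_\ell\|\le2M$ for $\tau\le\ell<k$. Splitting the sum $S_k$ at $\tau$ gives
\[
 S_k\le S_\tau+2U_\Theta MB\eta_\tau\le S_\tau+2\delta_\tau
 \le\tfrac14+\tfrac29<\log2.
\]
So the weights in $G_k$ are at most $2$, and $\|G_k\|\le2M$.

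\medskip\noindent\textbf{(ii)} We may assume $\delta_m\le1/9$, since otherwise
the claim is trivial. Fix $k$ with $m-B\le k<m$. For $i\in\mathcal U_k$, define
\[
 \bar\theta_i=\theta_i+\sum_{\ell=i}^{k-1}\eta_\ell\,\E G_\ell,\qquad
 D=U_\Theta\sum_{\ell=k-B}^{k-1}\eta_\ell\|G_\ell-\E G_\ell\|.
\]
Then $\|D\|_{L^2}\le\delta_m$ by \eqref{eq:var}. Moreover
$U_\Theta\|\theta_k-\bar\theta_i\|\le D$, so the score bound gives
\[
 e^{-D}w_k^{(i,j)}\le
 \frac{\pi_{\bar\theta_i}(a^{(i,j)}|s^{(i,j)})}{\pi_{\theta_i}(a^{(i,j)}|s^{(i,j)})}.
\]
The parameter $\bar\theta_i$ is determined before batch $i$ is drawn, so the
right side has mean one. It follows that $\E[e^{-D}\|G_k\|]\le M$. Since
$1\le e^{-D}+D$, the Cauchy--Schwarz inequality gives
$\E\|G_k\|\le M+\delta_m\|G_k\|_{L^2}$. By \eqref{eq:var} again,
\[
 \|G_k\|_{L^2}\le\sqrt c\,M+\|\E G_k\|\le2\sqrt c\,M+\tfrac19\|G_k\|_{L^2}.
\]
Thus $\|G_k\|_{L^2}\le\frac94\sqrt c\,M$ for every such $k$. Markov's inequality
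now gives
\[
 \P(\tau>m)\le\P(S_m>\tfrac14)\le4\,\E S_m\le9\delta_m. \tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:ascent}}\label{app:ascent}

Condition on $\mathcal H_m$ and work on the event $\{\tau\le m\}\in\mathcal H_m$.
By Lemma~\ref{lem:settle}(i), any two of $\theta_m,\dots,\theta_{k+1}$ are within
$\epsilon=2Mh\eta_m$ of each other. Every $i\in\mathcal U_k$ satisfies
$m+t\le i\le k$. We compare $G_k$ with the unweighted average
\[
 H=\frac1{n|\mathcal U_k|}\sum_{i\in\mathcal U_k}\sum_{j=1}^n
 g(x^{(i,j)}|\theta_m),\qquad \|H\|\le M.
\]

\medskip\noindent\textbf{Removing the weights.} Each weight $w$ in $G_k$ is at
most $2$, so \eqref{eq:weight} gives $|w-1|\le2|\log w|\le2U_\Theta\epsilon$.
Hence $\|G_k-H\|\le(2U_\Theta M+L_0)\epsilon$. By the mean value theorem, there
is a point $\theta'$ between $\theta_k$ and $\theta_{k+1}$ such that
\begin{equation}\label{eq:mvt}
 \frac{J(\theta_{k+1})-J(\theta_k)}{\eta_k}=\langle\nabla J(\theta'),G_k\rangle
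 \ge\langle\nabla J(\theta_m),H\rangle-\Gamma(2U_\Theta M+L_0)\epsilon-LM\epsilon.
\end{equation}
Here we first replaced $G_k$ by $H$, and then $\theta'$ by $\theta_m$.

\medskip\noindent\textbf{Mixing.} For $1\le p\le nh$, let $\mu_p$ be the
conditional law of the $p$-th state--action pair, counted from the start of
batch $m$. Let $T$ be the kernel on pairs that draws a state from $\widetilde P$
and then an action from $\pi_{\theta_m}$. Given the past and the current state,
the actual action law is within $U_\pi\epsilon$ of $\pi_{\theta_m}$ in total
variation. Therefore $\|\mu_p-\mu_{p-1}T\|_{TV}\le U_\pi\epsilon$ for $p\ge2$.
The kernel $T$ contracts total variation by the factor $\gamma$, because its
restart part does not depend on the input. Telescoping and A.2 give
\[
 \|\mu_p-d^{\theta_m}\|_{TV}
 \le\|\mu_1T^{p-1}-d^{\theta_m}\|_{TV}+\sum_{q=2}^p\gamma^{p-q}U_\pi\epsilon
 \le\varphi(p)+\frac{U_\pi\epsilon}{1-\gamma}.
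\]
Every pair in $H$ has index $p=n(i-m)+j>nt$. By \eqref{eq:pg} and
$2MU_\pi/(1-\gamma)\le L_0$,
\begin{equation}\label{eq:mix}
 \big\|\E[H\mid\mathcal H_m]-\nabla J(\theta_m)\big\|\le2M\varphi(nt)+L_0\epsilon.
\end{equation}

Take conditional expectations in \eqref{eq:mvt} and insert \eqref{eq:mix}. This
yields
\[
 \|\nabla J(\theta_m)\|^2
 -\frac{\E[J(\theta_{k+1})-J(\theta_k)\mid\mathcal H_m]}{\eta_k}
 \le2\Gamma M\varphi(nt)+(LM+2\Gamma L_0+2U_\Theta\Gamma M)\epsilon.
\]
By Lemma~\ref{lem:basic}, the right side is at most
$M^2\varphi(nt)+M(L+L_0+2MU_\pi)\epsilon$, as claimed. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

Let $h=B+t$, and consider the indices $m$ with $2B<m\le K-h+1$. By
Lemmas~\ref{lem:settle}(ii) and~\ref{lem:basic},
\[
 \E\big[\|\nabla J(\theta_m)\|^2\mathbf 1_{\{\tau>m\}}\big]
 \le9\Gamma^2\delta_m\le9\sqrt c\,LM^2h\,\eta_{m-2B}.
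\]
On $\{\tau\le m\}$ we use Lemma~\ref{lem:ascent}. With
$z_m=\mathbf 1_{\{\tau\le m\}}/\eta_{m+h-1}$, the two bounds add up to
\[
 \E\|\nabla J(\theta_m)\|^2\le
 \E\big[z_m\big(J(\theta_{m+h})-J(\theta_{m+h-1})\big)\big]
 +M^2\varphi(nt)+Ch\,\eta_{m-2B}.
\]
On every sample path, $z_m$ is nondecreasing and lies in $[0,1/\eta_K]$. Since
$|J|\le U_r$, summation by parts gives
\[
 \sum_mz_m\big(J(\theta_{m+h})-J(\theta_{m+h-1})\big)\le\frac{2U_r}{\eta_K}.
\]
At most $3h$ indices in $\{1,\dots,K\}$ lie outside our range, and each
contributes at most $\Gamma^2\le M^2/4$. Therefore
\[
 \sum_{m=1}^K\E\|\nabla J(\theta_m)\|^2\le
 \frac{2U_r}{\eta_K}+KM^2\varphi(nt)+Ch\sum_{k=1}^K\eta_k+M^2h.
\]
Dividing by $K$ proves the theorem. \hfill$\square$

\end{document}
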